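# Divergence Packing for Noisy Permutation Channels: A Log-Star Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Motivated by the use of Kullback–Leibler (KL) packings as message sets for noisy permutation channels, we determine how large such a packing can be when the channel matrix may contain zeros. Every packing is finite, but the sizes are unbounded exactly when the matrix has a $3\times3$ submatrix that can be arranged to be triangular with nonzero diagonal. For every channel with finite alphabets, we find the packing number up to constant factors, jointly in a bounded radius and a small floor $\delta$ on the nonzero probabilities. If the largest such submatrix has order $k+1\ge3$ and the radius is fixed, the packing number grows as $(\log^*(1/\delta))^{k-1}$, where $\log^*$ is the iterated logarithm. We find the leading constant for all radii outside a discrete set. For i.i.d. encoders with an erasure option and a prescribed undetected-error exponent, the maximal code size obeys the same law, with the blocklength in place of $1/\delta$.**

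## I. Introduction

The *noisy permutation channel* of Makur [1] applies a discrete memoryless channel (DMC) $W$ to a codeword and delivers the output symbols in random order. For strictly positive $W$, its capacity follows from the achievability bound of [1] and the converse of Tang and Polyanskiy [2]. Feng, Li, Lv and Jin [3] obtained finite-blocklength bounds for strictly positive invertible $W$ by taking a *divergence packing* as the message set. This is a set of output distributions whose pairwise KL divergences are all at least $r$. Their later work [4] treats strictly positive matrices of lower rank.

The companion notion of divergence covering is well developed. The whole simplex on $q$ letters has a KL cover of size $O(r^{-(q-1)/2})$ [2], [5], and sharper estimates appear in [6]. When likelihood ratios are bounded, KL divergence is comparable to squared Hellinger distance, and packing and covering have the same order; see Yang and Barron [7]. The packing number of the whole simplex is defined in [3] as a maximum and bounded from below by a grid. To our knowledge, its actual size has not been studied.

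For $q\ge3$ this maximum does not exist. Let $b_1=1/4$ and $b_{i+1}=b_ie^{-1-r/b_i}$, and put
$$P_i=(b_i,\ b_{m+1-i},\ 1-b_i-b_{m+1-i}),\qquad 1\le i\le m.$$
For $i<j$, the first coordinate forces $D(P_i\|P_j)\ge r$ and the second forces $D(P_j\|P_i)\ge r$, by (3) below. The number $m$ is arbitrary. The lower bounds of [3] are unaffected, but the duality between packing and covering fails.

This paper measures that failure for every DMC. Let $k+1$ be the largest order of a triangular submatrix of $W$ with nonzero diagonal, after rows and columns are permuted. Let $N(r,\delta)$ be the largest packing by output distributions whose nonzero entries are at least $\delta$. If $k\le1$, then $N(r,\delta)$ stays bounded as $\delta\to0$. If $k\ge2$ and $r$ is fixed outside a discrete set, we prove
$$N(r,\delta)=\kappa(r)\Big(\log^*\frac1\delta\Big)^{k-1}+O\Big(\Big(\log^*\frac1\delta\Big)^{k-2}\Big).\tag{1}$$
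The constant $\kappa(r)$ is a weighted count of the longest chains of output supports. For the simplex on four letters, the leading term is $3(\log^*(1/\delta))^2$ at every radius.

Section II describes the model. Section III gives matching bounds, up to constants, on the packing number and on the size of i.i.d.-encoded codes. Section IV proves (1) and its coding counterpart and evaluates them for typical channels. Section V concludes.

### A. Motivation

First, matrices with zeros are named in [3] as a direction for future work, and Corollary 1 below shows exactly when their packing numbers remain finite. Secondly, the packing radius has a coding meaning. Suppose the receiver may declare an erasure, as in Forney [8]. For a fixed set of output distributions, Stein's lemma identifies the smallest pairwise divergence with the best exponent of undetected error. We ask how many messages can share a given exponent at blocklength $n$. Finally, in storage with composite DNA letters [9], the writer chooses a mixture of nucleotides and the reader samples it repeatedly. The i.i.d. model below describes this situation directly.

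### B. Notation

Logarithms are natural, $[L]=\{1,\dots,L\}$, and $x^+=\max\{x,0\}$. For $x>0$, $\log^*x$ is the number of times $\ln$ must be applied to $x$ to reach a value at most $1$. For a fixed $C>0$ we have $\log^*(Cx)=\log^*x+O(1)$. We write $f\asymp g$ if $f/g$ lies between two positive constants.

Put $\phi(u,v)=u\ln(u/v)-u+v$, with $\phi(0,v)=v$, and with $\phi(u,0)=\infty$ for $u>0$. Then $D(P\|Q)=\sum_y\phi(P(y),Q(y))$. We use the elementary bounds
$$(\sqrt u-\sqrt v)^2\le\phi(u,v)\le\min\Big\{\frac{(u-v)^2}{v},\ u\ln^+\frac uv+v\Big\}\tag{2}$$
and, for every $y$,
$$D(P\|Q)\ge P(y)\Big(\ln\frac{P(y)}{Q(y)}-1\Big).\tag{3}$$

## II. System Model

The DMC is a stochastic matrix $W$ with finite alphabets $\mathcal X,\mathcal Y$, rows $W_x$, and no zero column. We assume nothing about its rank or positivity. Let $w$ be its smallest positive entry, and put
$$\omega=\frac{w}{4|\mathcal X|},\qquad \ell=\operatorname{rank}(W)-1.$$
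The achievable output distributions form the polytope $\Delta^*=\{pW\}$, where $p$ ranges over input distributions.

We consider the *i.i.d. encoders* used in [1], [3]. Message $m\in[M]$ is assigned an input distribution $p_m$, and the codeword is drawn from $p_m^n$. After the DMC and the permutation, the receiver sees $Y^n\sim P_m^n$, where $P_m=p_mW$. It outputs $\hat M\in[M]\cup\{\bot\}$, where $\bot$ is an erasure.

For $\epsilon\in(0,1)$ and $r>0$, let $M^*(n,\epsilon,r)$ be the largest $M$ for which such a code satisfies
$$\mathbb P_m[\hat M\ne m]\le\epsilon,\qquad \mathbb P_m[\hat M\notin\{m,\bot\}]\le e^{-nr}\qquad\text{for all }m.\tag{4}$$
The restriction on the encoder matters. Over a noiseless DMC, for example, fixed-composition codewords carry polynomially many messages without error.

## III. New Bounds on Packing Number and Code Size

### A. Supports and Divergence Packing

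An *$r$-packing* is a subset of $\Delta^*$ in which $D(P\|Q)\ge r$ for every ordered pair of distinct members. Let $N(r)$ be the supremum of the sizes of $r$-packings. Let $N(r,\delta)$ be the same supremum when no member has an entry in $(0,\delta)$.

Let $\mathcal S$ be the family of supports of points of $\Delta^*$. These are the nonempty unions of row supports. For $S\in\mathcal S$, let $F_S$ be the convex hull of the rows supported in $S$, and let $d(S)=\dim F_S$. Thus $d(\mathcal Y)=\ell$.

A *flag of length $j$* is a chain
$$\sigma:\quad S_0\subsetneq S_1\subsetneq\dots\subsetneq S_j=\mathcal Y$$
in $\mathcal S$. Let $k(S)$ be the largest length of a flag starting at $S$, and let $k=\max_Sk(S)$.

This is the $k$ of the introduction. Given a flag, choose $y_i\in S_i\setminus S_{i-1}$, with $S_{-1}=\emptyset$, and a row $x_i$ with $y_i\in\operatorname{supp}W_{x_i}\subseteq S_i$. The submatrix $(W(y_h|x_i))_{i,h}$ is triangular with nonzero diagonal. Conversely, the successive unions of the row supports of a lower triangular submatrix with nonzero diagonal increase strictly.

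Define
$$G(r,\Lambda)=\sum_{S\in\mathcal S}r^{-d(S)/2}\,\Lambda^{(k(S)-1)^+}.$$

*Theorem 1:* Fix $W$ and $\bar r>0$. For $0<r\le\bar r$ and $0<\delta\le\omega$,
$$N(r,\delta)\asymp G\big(r,\ 1+\log^*(r/\delta)\big),$$
with constants depending only on $W$ and $\bar r$.

*Corollary 1:* Every $r$-packing is finite. If $k\le1$, then $N(r)\asymp r^{-\ell/2}$ for $r\le\bar r$. If $k\ge2$, then $N(r)=\infty$ for every $r>0$.

*Proof:* The first claim follows by the argument of Dickson's lemma [10]. An infinite packing contains a convergent sequence of distinct points $P_i\to P_\infty$. Pass to a subsequence along which every coordinate outside $\operatorname{supp}P_\infty$ is nonincreasing. Since $\phi(u,v)\le v$ for $u\le v$, we get $D(P_{i+1}\|P_i)\to0$, a contradiction. Hence $N(r)=\sup_\delta N(r,\delta)$, and Theorem 1 gives the other claims. $\square$

The next two subsections prepare the proof of Theorem 1.

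### B. Message Sets

Both directions of the proof use sequences that decrease at tower speed. The following lemma is proved in Appendix A.

*Lemma 1:* Let $0<t_0\le\gamma$ and $t_{j+1}=t_je^{-\gamma/t_j}$, and let $\theta>0$.

(a) If $j>\log^*(\gamma/\theta)$, then $t_j<\theta$.

(b) If $j<\log^*(\gamma/\theta)-\log^*(2\gamma/t_0)$, then $t_j>\theta$.

A flag $\sigma$ of length $j$ and a tuple $a=(a_1<\dots<a_j)$ in $[L]$ define a *profile* $\lambda:\mathcal Y\to\{0,\dots,L\}$. It equals $0$ on $S_0$ and $a_i$ on $S_i\setminus S_{i-1}$.

Fix $r>0$ and $0<\tau_0\le1/(4|\mathcal Y|)$. Put
$$C_0=1+\ln\frac{|\mathcal Y|}{\omega},\qquad\gamma=C_0\tau_0+\frac r\omega,\qquad\tau_{i+1}=\tau_ie^{-\gamma/\tau_i}.$$
Let $U_S$ be the average of the rows supported in $S$, so that $U_S\ge4\omega$ on $S$. For $R\in F_{S_0}$ with $R\ge2\omega$ on $S_0$, define
$$P[R,\sigma,a]=\Big(1-\sum_{i=1}^j\tau_{a_i}\Big)R+\sum_{i=1}^j\tau_{a_i}U_{S_i}\ \in\Delta^*.\tag{5}$$
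If $P$ is this distribution and $\lambda$ is its profile, then
$$P(y)\ge\omega\tau_{\lambda(y)}\ \ \text{for all }y,\qquad P(y)\le|\mathcal Y|\tau_{\lambda(y)}\ \ \text{for }y\notin S_0,\qquad\|P-R\|_1\le2|\mathcal Y|\tau_0.\tag{6}$$

*Lemma 2:* Let $P,Q$ have the form (5), with profiles $\lambda,\lambda'$. If $\lambda(y)<\lambda'(y)$ for some $y$, then $D(P\|Q)\ge r$.

*Proof:* Put $i=\lambda(y)$. By (6), $P(y)\ge\omega\tau_i$ and $Q(y)\le|\mathcal Y|\tau_{i+1}$. Hence
$$\ln\frac{P(y)}{Q(y)}-1\ge\frac{\gamma}{\tau_i}-C_0>0.$$
Now (3) gives $D(P\|Q)\ge\omega(\gamma-C_0\tau_i)\ge r$. $\square$

### C. Levels and the Proof of Theorem 1

For the converse, we attach a profile to every point of $\Delta^*$. Fix $0<\rho<1/(2|\mathcal X|)$ and an integer $L\ge2$. Put $t_0=\rho$ and $t_{i+1}=t_ie^{-\rho/t_i}$.

By Carathéodory's theorem, we may fix for each $P\in\Delta^*$ a representation $P=pW$ whose rows of positive weight are affinely independent. Assign to each input $x$ the level

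- $0$, if $p_x>t_0$;
- $i$, if $t_i<p_x\le t_{i-1}$ and $1\le i<L$;
- $L$, if $p_x\le t_{L-1}$.

Let $\lambda_P(y)$ be the smallest level of an input $x$ with $W(y|x)>0$. Each set $\{\lambda_P\le i\}$ is a nonempty union of row supports. So $\lambda_P$ is the profile of a unique flag and tuple, and
$$P(y)\le|\mathcal X|t_{i-1}\ \text{ if }\lambda_P(y)=i\ge1,\qquad P(y)\ge wt_i\ \text{ if }\lambda_P(y)\le i<L.\tag{7}$$

Let $B$ be the set of inputs of level $0$, and let $x^*$ maximize $p_x$. The *label* of $P$ consists of $B$, $x^*$, and the integers $\lfloor\sqrt{p_x/\rho}\rfloor$ for $x\in B\setminus\{x^*\}$. The label determines $S_0$. The rows indexed by $B$ are affinely independent points of $F_{S_0}$, so $|B|\le d(S_0)+1$. Hence at most $C\rho^{-d(S)/2}$ labels have $S_0=S$, where $C$ depends only on $W$. We also put
$$R_P=\frac{\sum_{x\in B}p_xW_x}{\sum_{x\in B}p_x}\in F_{S_0}.$$

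Write $P\succeq Q$ if $P$ and $Q$ have the same $S_0$ and $\lambda_P\ge\lambda_Q$ everywhere. For such a pair, define
$$D_0=\sum_{y\in S_0}\phi(P(y),Q(y)),\qquad V_0=\sum_{y\in S_0}P(y)\ln^2\frac{P(y)}{Q(y)}.$$
The next lemma, proved in Appendix A, shows that outputs outside $S_0$ do little to separate $P$ from $Q$.

*Lemma 3:* There is $C_1$, depending only on $W$, such that the following hold whenever $P\succeq Q$.

(a) $Q(\mathcal Y\setminus S_0)\le C_1\rho$, and $\sum_{y:\,0<\lambda_P(y)<L}P(y)\ln^+\frac{P(y)}{Q(y)}\le C_1\rho$.

(b) If $P$ and $Q$ have the same label, then $D_0\le C_1\rho$ and $V_0\le C_1\rho$.

(c) If $k(S_0)=k$, then $D_0\le D(R_P\|R_Q)+C_1\rho$ and $V_0\le C_1$.

Call a finite family $(P_m)$ *sparse* if $P_m\succeq P_{m'}$ never holds for two indices $m\ne m'$ with the same label.

*Lemma 4:* In a sparse family, at most $C\rho^{-d(S)/2}L^{(j-1)^+}$ members have a flag of length $j$ starting at $S$, where $C$ depends only on $W$. In particular, the family has at most $C'G(\rho,L)$ members.

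*Proof:* Two members that share their label, their flag and $a_1,\dots,a_{j-1}$ are comparable under $\succeq$. So these data determine the member. $\square$

*Proof of Theorem 1.* Put $\Lambda=1+\log^*(r/\delta)$.

For the upper bound, take $\rho=cr$, with $c$ so small that $3C_1\rho<r$ and $\rho<1/(2|\mathcal X|)$. Take
$$L=\log^*(|\mathcal X|\rho/\delta)+2.\tag{8}$$
By Lemma 1(a) and (7), an entry of level $L$ is smaller than $\delta$, and so it is zero. For members $P\succeq Q$ of a packing, (2) and Lemma 3(a) then give
$$D(P\|Q)\le D_0+2C_1\rho.\tag{9}$$
By Lemma 3(b), the packing is sparse. Since $L\le C\Lambda$, Lemma 4 gives the upper bound.

For the lower bound, take $\tau_0=r/(4|\mathcal Y|\bar r)$ in (5). Fix $S\in\mathcal S$. The set $\frac12(U_S+F_S)$ is a convex body of dimension $d(S)$ whose points are at least $2\omega$ on $S$. By a volume argument, it contains a set $\mathcal R_S$ of at least $cr^{-d(S)/2}$ points at mutual $\ell_1$ distance at least $\sqrt{2r}+4|\mathcal Y|\tau_0$.

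By Pinsker's inequality, $\mathcal R_{\mathcal Y}$ is an $r$-packing, and its entries exceed $\delta$. This proves the bound when $\Lambda$ is below any fixed constant, since then $G(r,\Lambda)\asymp r^{-\ell/2}$. It also accounts for the term $S=\mathcal Y$.

Now let $\Lambda$ be large and $j=k(S)\ge1$. By Lemma 1(b), there is $L\ge\Lambda-C$ with $\omega\tau_L\ge\delta$. Fix a flag $\sigma$ of length $j$ starting at $S$. Some set $\mathcal A$ of at least $\binom Lj/(jL)$ increasing $j$-tuples in $[L]$ has a common sum. Consider
$$\{P[R,\sigma,a]:R\in\mathcal R_S,\ a\in\mathcal A\}.$$
All entries are at least $\delta$ by (6). Members with different $R$ are $r$-separated by (6) and Pinsker's inequality. Members with different $a$ are $r$-separated in both directions by Lemma 2, because distinct tuples with equal sums are incomparable.

Thus $N(r,\delta)\ge cr^{-d(S)/2}\Lambda^{k(S)-1}$. Taking the best $S$ completes the proof. $\square$

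For the whole simplex on $q\ge3$ letters, $d(S)=|S|-1$ and $k(S)=q-|S|$. Theorem 1 then reads
$$N(r,\delta)\asymp r^{-(q-1)/2}+\big(\log^*(r/\delta)\big)^{q-2}.$$
The first term is the order attained by the grid of [3]. The second is attained near the vertices.

### D. Achievability and Converse Bounds

The same function $G$ gives the code size.

*Theorem 2:* Fix $W$, $\epsilon\in(0,1)$ and $\bar r>0$. There are $K$ and $n_0$ such that, for $n\ge n_0$ and $K/n\le r\le\bar r$, the maximal size of an i.i.d.-encoded code satisfies
$$M^*(n,\epsilon,r)\asymp G\big(r,\ 1+\log^*(nr)\big).$$
All constants depend only on $W$, $\epsilon$ and $\bar r$.

We need two lemmas, which are proved in Appendix B.

*Lemma 5:* If $\hat P\ge P/2$ entrywise, then
$$D(P\|Q)\le141\,[D(\hat P\|Q)+D(\hat P\|P)].$$

*Lemma 6:* Put $\theta=(1-\epsilon)/4$, and define levels with
$$L=\log^*(n\rho|\mathcal X||\mathcal Y|/\theta)+2.\tag{10}$$
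If a code satisfies (4), $m\ne m'$ and $P_m\succeq P_{m'}$, then
$$nr\le nD_0+C_2\big(n\rho+\sqrt{nV_0}+1\big),\tag{11}$$
where $C_2$ depends only on $W$ and $\epsilon$.

*Proof of Theorem 2.* For the converse, Lemmas 6 and 3(b) show that a pair $P_m\succeq P_{m'}$ with the same label forces $nr\le C(n\rho+1)$. This is impossible if $\rho=cr$ with $c$ small and $nr\ge K$ with $K$ large. So the code is sparse, and Lemma 4 applies with $L\le C(1+\log^*(nr))$.

For achievability, put
$$z=2|\mathcal Y|r,\qquad\delta=\frac8n\ln\frac{2|\mathcal Y|}{\epsilon}.$$
Use a $283z$-packing of size $N(283z,\delta)$ as the message set. By Theorem 1, its size has the required order.

Let $\hat P$ be the type of $Y^n$. The decoder outputs $m$ if $\hat P\ge P_m/2$ and $D(\hat P\|P_m)\le z$, and it erases if no $m$ qualifies. If $m$ qualifies, Lemma 5 gives $D(\hat P\|P_{m'})>z$ for all $m'\ne m$. So the decoder is well defined, and an undetected error under $m$ requires $D(\hat P\|P_m)>z$.

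The Chernoff bound for a binomial variable gives $\mathbb P_m[\phi(\hat P(y),P_m(y))\ge s]\le2e^{-ns}$. Hence, for large $K$,
$$\mathbb P_m[D(\hat P\|P_m)>z]\le2|\mathcal Y|e^{-2nr}\le e^{-nr}\le\epsilon/2.$$
It also gives $\mathbb P_m[\hat P(y)<P_m(y)/2]\le e^{-n\delta/8}$ for each $y$. A union bound now yields (4). $\square$

At $r=K/n$, Theorem 2 gives the order $n^{\ell/2}$ found in [3], [4] for strictly positive matrices. At fixed $r$, the code size is bounded in $n$ if $k\le1$ and has order $(\log^*n)^{k-1}$ otherwise.

## IV. Log-Star Approximation

### A. Main Result

Assume $k\ge2$, and call a flag *longest* if it has length $k$. If $S$ starts a longest flag, then $S$ is minimal in $\mathcal S$. So every row supported in $S$ has support exactly $S$, and every $R\in F_S$ is at least $w$ on $S$.

For such $S$, let $T_S(r)$ be the largest length of a sequence $R_1,\dots,R_T\in F_S$ with
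$$D(R_s\|R_{s'})\ge r\qquad\text{whenever }s<s'.$$
Only one direction of the divergence is constrained here. Since $D$ is continuous on the compact set $F_S\times F_S$, the function $T_S$ is finite, nonincreasing and left-continuous. It equals $1$ if $F_S$ is a point. Define
$$c_k=\frac1{(k-1)!}\sum_{0\le i\le k/2}(-1)^i\binom ki\Big(\frac k2-i\Big)^{k-1},\qquad\kappa(r)=\frac{c_k}{k!}\sum_{\sigma\text{ longest}}T_{S_0(\sigma)}(r).\tag{12}$$
The number $c_k$ is the central value of the density of a sum of $k$ independent uniform variables on $[0,1]$. The step function $\kappa$ has finitely many jumps on each interval $[r_1,\infty)$ with $r_1>0$. We write $\kappa(r^+)$ for its right limit.

*Theorem 3:* Fix $W$ with $k\ge2$, and fix $r>0$ and $\epsilon\in(0,1)$. As $\delta\to0$, with $\Lambda=\log^*(1/\delta)$,
$$\kappa(r^+)\Lambda^{k-1}-O(\Lambda^{k-2})\le N(r,\delta)\le\kappa(r)\Lambda^{k-1}+O(\Lambda^{k-2}).$$
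As $n\to\infty$, the same bounds hold for $M^*(n,\epsilon,r)$ with $\Lambda=\log^*n$. In particular, both leading constants equal $\kappa(r)$ unless $r$ is a jump of $\kappa$.

We first state two auxiliary results. The first rests on classical theorems about antichains and is proved in Appendix C.

*Lemma 7:* Let $k\ge2$, and order the increasing $k$-tuples in $[L]$ coordinatewise.

(a) For each integer $s=kL/2+O(1)$, there are $\frac{c_k}{k!}L^{k-1}+O(L^{k-2})$ tuples with sum $s$.

(b) The tuples can be partitioned into at most $\frac{c_k}{k!}L^{k-1}+O(L^{k-2})$ chains.

*Lemma 8:* Let $\lambda,\lambda'$ be the profiles of $(\sigma,a)$ and $(\sigma',a')$, where both flags are longest. If $\lambda\ge\lambda'$ everywhere, then $S_0=S_0'$ and $a\ge a'$ coordinatewise. If also $a=a'$, then $\sigma=\sigma'$.

*Proof:* We have $S_0\subseteq S_0'$, so they are equal by minimality. Fix $i\ge1$, and let $h$ be the number of entries of $a'$ that are at most $a_i$. Then
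$$S_i=\{\lambda\le a_i\}\subseteq\{\lambda'\le a_i\}=S'_h.$$
The chain
$$S_0\subsetneq\dots\subsetneq S_i\subseteq S_h'\subsetneq\dots\subsetneq S_k'$$
is a flag of length $i+k-h$ if $S_i=S_h'$, and of length one more otherwise. Its length is at most $k$. Hence $h\ge i$, which says that $a_i'\le a_i$. If $a=a'$, then $h=i$, which forces $S_i=S_i'$. $\square$

*Proof of Theorem 3.*

*1) Upper bounds.* By left-continuity, choose $0<r'<r$ with $T_S(r')=T_S(r)$ for every $S$ that starts a longest flag. Fix a small $\rho$, independent of $\delta$ and $n$. Define $L$ by (8) for packings and by (10) for codes. In both cases $L=\Lambda+O(1)$.

As in the proofs of Theorems 1 and 2, the family is sparse, provided $n$ is large in the coding case. By Lemma 4, only $O(L^{k-2})$ members have a flag that is not longest.

Let $P\succeq Q$ be two members with the same longest flag. For packings, (9) and Lemma 3(c) give
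$$D(R_P\|R_Q)\ge r-3C_1\rho.$$
For codes, (11) and Lemma 3(c) give
$$D(R_P\|R_Q)\ge r-(C_1+C_2)\rho-O(n^{-1/2}).$$
For small $\rho$ and large $n$, both bounds exceed $r'$.

Fix a longest flag and one chain from Lemma 7(b). List the members with this flag and with tuple in this chain, in nonincreasing order of their tuples. Their points $R_P$ form a sequence as in the definition of $T_{S_0}(r')$. So there are at most $T_{S_0}(r)$ such members. Summing over chains and flags gives both upper bounds.

*2) Lower bound for packings.* Choose $r_1>r$ with $T_S(r_1)=T_S(r^+)$ for every $S$ that starts a longest flag. For each such $S$, fix a sequence $(R^S_s)$ attaining $T_S(r_1)$.

The function $\phi$ is Lipschitz on $[w/2,1]^2$. By (6), we can therefore fix $\tau_0$ so small that, if $P$ and $Q$ are built in (5) from $R_s^S$ and $R_{s'}^S$ with $s<s'$, then
$$D(P\|Q)\ge\sum_{y\in S}\phi(P(y),Q(y))\ge r.\tag{13}$$

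By Lemma 1(b), take $L=\Lambda-O(1)$ with $\omega\tau_L\ge\delta$. The message set consists of all $P[R_s^{S_0},\sigma,a]$ such that
$$\sigma\text{ is longest},\qquad1\le s\le T_{S_0}(r_1),\qquad a_1+\dots+a_k=\lfloor kL/2\rfloor-s.$$
By Lemma 7(a), there are $\kappa(r^+)L^{k-1}+O(L^{k-2})$ triples $(s,\sigma,a)$. All entries of these distributions are at least $\delta$.

Let $P,Q$ come from distinct triples $(s,\sigma,a)$ and $(s',\sigma',a')$, with profiles $\lambda,\lambda'$. If $\lambda(y)<\lambda'(y)$ for some $y$, Lemma 2 gives $D(P\|Q)\ge r$.

Otherwise, Lemma 8 gives $S_0=S_0'$ and $a\ge a'$, so $s\le s'$. If $s=s'$, then $a=a'$ and hence $\sigma=\sigma'$, which is excluded. Thus $s<s'$, and (13) applies. The message set is therefore an $r$-packing.

*3) Lower bound for codes.* Choose $r_2>r$ with $\kappa(r_2^+)=\kappa(r^+)$. Apply step 2 with radius $r_2$ and $\delta=1/n$, and let $M$ be the size of the resulting packing.

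We use a likelihood-threshold rule of Forney's type [8]. It outputs $m$ if
$$P_m^n(Y^n)\ge Me^{nr}P_{m'}^n(Y^n)\qquad\text{for all }m'\ne m,$$
and erases otherwise. For $m\ne m'$, this gives $\mathbb P_{m'}[\hat M=m]\le e^{-nr}/M$. So the second condition in (4) holds.

Under $m$, each log-likelihood ratio is a sum of $n$ independent terms with mean at least $r_2$ and absolute value at most $\ln n$. Since $M=O((\log^*n)^{k-1})$, Chebyshev's inequality gives
$$\mathbb P_m[\hat M\ne m]\le\frac{Mn\ln^2n}{\big(n(r_2-r)-\ln M\big)^2}\to0.$$
This completes the proof. $\square$

### B. Typical Permutation Channels

A strictly positive matrix, such as that of the BSC, has $k=0$. The BEC and the Z-channel have $k=1$. So does the $q$-ary channel that outputs a uniformly chosen letter different from its input. For all of these, $N(r)$ is finite.

In the following three families, every minimal support belongs to a single row. Hence $T_S\equiv1$, and Theorem 3 gives the leading constant at every radius.

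*Corollary 2:* The parameters of Theorem 3 are as follows.

(a) For the $q$-ary noiseless channel, or the $q$-ary erasure channel with erasure probability below $1$, and $q\ge3$:
$$k=q-1,\qquad\kappa=q\,c_{q-1}.$$

(b) For a $q\times q$ matrix with $W(y|x)>0$ exactly when $y\le x$, and $q\ge3$:
$$k=q-1,\qquad\kappa=\frac{c_{q-1}}{(q-1)!}.$$

(c) For the noisy typewriter, where row $x$ has support $\{x,x+1\}$ modulo $q$, and $q\ge4$:
$$k=q-2,\qquad\kappa=\frac{q\,2^{q-3}c_{q-2}}{(q-2)!}.$$

*Proof:* In (a), the supports correspond to the nonempty sets of inputs, so there are $q!$ longest flags. In (b), the supports form a single chain. In (c), a longest flag starts at one of the $q$ edges of the cycle and adds one adjacent vertex at each step. Every step but the last has two choices. Substitute these counts into (12). $\square$

The dependence on $r$ in (12) does occur. Consider the direct sum of a strictly positive BSC on outputs $S$ and two noiseless letters. It has $k=2$ and six longest flags, two of which start at $S$. Hence $\kappa(r)=2+T_S(r)$.

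### C. Numerical Values

Formula (12) gives $c_2=1$, $c_3=3/4$ and $c_4=2/3$. The table lists the resulting leading terms, with $\Lambda=\log^*(1/\delta)$ for packings and $\Lambda=\log^*n$ for i.i.d.-encoded codes.

| Channel | $q$ | Longest flags | Leading term |
|---|---|---|---|
| Noiseless or erasure | 3 | 6 | $3\Lambda$ |
| Noiseless or erasure | 4 | 24 | $3\Lambda^2$ |
| Noiseless or erasure | 5 | 120 | $\frac{10}{3}\Lambda^3$ |
| Triangular | 3 | 1 | $\frac12\Lambda$ |
| Triangular | 4 | 1 | $\frac18\Lambda^2$ |
| Noisy typewriter | 4 | 8 | $4\Lambda$ |
| Noisy typewriter | 5 | 20 | $\frac52\Lambda^2$ |

Since $\log^*n\le4$ at any practical blocklength, these terms describe the limit and are not meant as numerical approximations.

## V. Conclusion and Discussion

We determined the order of the divergence packing number for every DMC with finite alphabets. Two mechanisms separate output distributions. Within a face of the output polytope, separation is metric and contributes a power of $1/r$. Between probabilities of very different sizes, it works in one direction only, so these profiles must form antichains, and they contribute a power of $\log^*$. The same count gives the size of i.i.d.-encoded codes with erasures.

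Two questions remain. At a jump of $\kappa$, Theorem 3 only brackets the leading constant. Also, our constants depend on the alphabets, and the regime in which the alphabets grow is not covered.

## Appendix A: Scales and Levels

*Proof of Lemma 1.* Put $u_j=\gamma/t_j\ge1$, so that $u_{j+1}=u_je^{u_j}$. Then $u_{j+1}\ge e^{u_j}$. Since $2u\le e^u$, we also have $2u_{j+1}\le e^{2u_j}$. The identity $\log^*(e^u)=1+\log^*u$ for $u>0$ now gives
$$j\le\log^*u_j\le j+\log^*(2u_0).$$
Both claims follow because $\log^*$ is nondecreasing. $\square$

*Proof of Lemma 3.* Write $P=pW$ and $Q=p'W$ for the fixed representations. Below, $C$ denotes constants depending only on $W$.

(a) Outputs outside $S_0$ receive mass only from inputs of weight at most $\rho$. So $Q(\mathcal Y\setminus S_0)\le|\mathcal X|\rho$. If $0<i=\lambda_P(y)<L$, then $\lambda_Q(y)\le i$, and (7) gives
$$P(y)\ln^+\frac{P(y)}{Q(y)}\le|\mathcal X|t_{i-1}\Big(\ln\frac{|\mathcal X|}{w}+\frac{\rho}{t_{i-1}}\Big)\le C\rho.$$

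(b) For $x\in B\setminus\{x^*\}$, equality of labels gives $|\sqrt{p_x}-\sqrt{p'_x}|\le\sqrt\rho\le\sqrt{p'_x}$. Hence $|p_x-p_x'|\le3\sqrt{\rho p_x'}$. For $x\notin B$, we have $|p_x-p_x'|\le\rho$. Since both vectors sum to one, $|p_{x^*}-p'_{x^*}|\le3|\mathcal X|\sqrt\rho$, while $p'_{x^*}\ge1/|\mathcal X|$. In all cases,
$$|p_x-p_x'|\le C\sqrt{\rho\max\{p_x',\rho\}}.$$

If $y\in S_0$ and $W(y|x)>0$, then $\max\{p_x',\rho\}\le Q(y)/w$. Sum over $x$, and use the same argument with $P$ and $Q$ exchanged. This gives
$$|P(y)-Q(y)|\le C\sqrt{\rho\,\mu_y},\qquad\mu_y=\min\{P(y),Q(y)\}\ge w\rho.$$
By (2), $D_0\le C\rho$. The display also gives $P(y)\le C\mu_y$. Therefore
$$P(y)\ln^2\frac{P(y)}{Q(y)}\le P(y)\frac{(P(y)-Q(y))^2}{\mu_y^2}\le C\rho,$$
which bounds $V_0$.

(c) Here $S_0$ is minimal in $\mathcal S$, so $R_P,R_Q\ge w$ on $S_0$. The inputs outside $B$ have total weight at most $|\mathcal X|\rho<1/2$. Thus $P\ge w/2$ on $S_0$ and $\|P-R_P\|_1\le2|\mathcal X|\rho$, and the same holds for $Q$. The Lipschitz continuity of $\phi$ on $[w/2,1]^2$ gives the bound on $D_0$. Finally, $V_0\le\ln^2(2/w)$. $\square$

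## Appendix B: Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Fix a coordinate, with values $u,v,\hat u$ under $P,Q,\hat P$. The case $u=v=0$ is trivial.

If $u\le e^4v$, then (2) and the triangle inequality give
$$\phi(u,v)\le(e^2+1)^2(\sqrt u-\sqrt v)^2\le2(e^2+1)^2\,[\phi(\hat u,v)+\phi(\hat u,u)],$$
and $2(e^2+1)^2<141$.

If $u>e^4v$, then $\hat u\ge u/2\ge v$. Since $\phi(\cdot,v)$ increases on $[v,\infty)$,
$$\phi(\hat u,v)\ge\frac u2\Big(\ln\frac uv-\ln2-1\Big)\ge\frac u4\ln\frac uv\ge\frac14\phi(u,v).$$
Summing over the coordinates proves the lemma. $\square$

*Proof of Lemma 6.* Put $P=P_m$ and $Q=P_{m'}$, and let $\imath(y)=\ln(P(y)/Q(y))$. By Lemma 3(a),
$$\sum_{y\in S_0}P(y)\imath(y)=D_0+P(S_0)-Q(S_0)\le D_0+C_1\rho.$$
Under message $m$, each of the following three events has probability at most $\theta$.

1. Some $Y_i$ has $\lambda_P(Y_i)=L$. By (7), (10) and Lemma 1(a), these outputs have total mass at most $\theta/n$.
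2. The sum of $\imath(Y_i)^+$ over the indices with $0<\lambda_P(Y_i)<L$ exceeds $nC_1\rho/\theta$. This follows from Lemma 3(a) and Markov's inequality.
3. The sum of $\imath(Y_i)$ over the indices with $Y_i\in S_0$ exceeds $n(D_0+C_1\rho)+\sqrt{nV_0/\theta}$. This follows from Chebyshev's inequality.

Also $\mathbb P_m[\hat M\ne m]\le\epsilon=1-4\theta$. So with probability at least $\theta$, the decoder outputs $m$ and
$$\sum_{i=1}^n\imath(Y_i)\le A,\qquad A=nD_0+nC_1\rho(1+1/\theta)+\sqrt{nV_0/\theta}.$$
A change of measure gives
$$e^{-nr}\ge\mathbb P_{m'}[\hat M=m]\ge\theta e^{-A}.$$
Taking logarithms yields (11). $\square$

## Appendix C: Proof of Lemma 7

(a) By inclusion–exclusion, the number of points of $[L]^k$ with sum $s$ is
$$\sum_{i\ge0}(-1)^i\binom ki\binom{s-iL-1}{k-1},$$
where terms with $s-iL<k$ are zero. For $s=kL/2+O(1)$, this equals $c_kL^{k-1}+O(L^{k-2})$. Only $O(L^{k-2})$ of these points have two equal coordinates. Dividing by $k!$ proves (a).

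(b) Let $\mathcal A$ be an antichain of increasing tuples, and form all coordinate permutations of its members. The resulting $k!\,|\mathcal A|$ points are an antichain in $[L]^k$. Indeed, sorting preserves the coordinatewise order, so two comparable points come from the same member of $\mathcal A$. They then have the same sum and are equal.

By the theorem of de Bruijn, van Ebbenhorst Tengbergen and Kruyswijk [11], a largest antichain in $[L]^k$ consists of the points with sum $\lfloor k(L+1)/2\rfloor$. The count in (a) therefore gives
$$|\mathcal A|\le\frac{c_k}{k!}L^{k-1}+O(L^{k-2}).$$
By Dilworth's theorem [12], a finite ordered set can be partitioned into as many chains as its largest antichain has elements. This proves (b). $\square$
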